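# Problem Dependent Rates for Concave Thresholding Bandits in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed budget Thresholding Bandit Problem when the arms form a convex body in $\mathbb R^d$ and the mean is concave. After $T$ pulls, the learner must return an arm above the threshold or report that there is none. Let $\Delta$ be the distance between the threshold and the largest mean. We determine, up to universal constants in the exponent, all trade-offs that one strategy can achieve between its error probabilities at different small values of $\Delta$. The error $\exp(-p(\Delta)T\Delta^2/d^2)$ is attainable if and only if the weights $p(\Delta)$ sum to $O(1)$ over dyadic values of $\Delta$. The upper bound holds once this exponent exceeds a multiple of $d\log(ed)$, and it involves no logarithm of $T$ or of $1/\Delta$. So with a known gap the problem is as hard as a $d^2$-armed one, and adapting to an unknown gap has an unavoidable price, even for $d=1$. As a consequence, noisy zeroth-order convex optimisation has minimax simple regret of exact order $1/\sqrt T$ in every fixed dimension.

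## 1. Introduction

In the Thresholding Bandit Problem (*TBP*), a learner samples arms sequentially in order to compare their means with a known threshold. With $K$ unstructured arms, all at distance $\Delta$ from the threshold, the optimal error probability for a large budget $T$ has an exponent of order $T\Delta^2/K$ (Locatelli et al., 2016).

Cheshire, Ménard and Carpentier (2021) showed that concavity of the sequence of means removes the factor $K$. Their parameter free algorithm errs with probability at most $3\exp(-cT\Delta_{\min}^2+C\log K)$, where $\Delta_{\min}$ is the smallest gap of any arm. They conclude that the concave problem resembles a one-armed problem. The part of their algorithm that uses concavity finds one arm above the threshold, or decides that none exists.

We study this task for a concave mean on an arbitrary convex body in $\mathbb R^d$. On a continuum $\Delta_{\min}$ is typically zero, and the relevant gap is the distance $\Delta$ from the threshold to the largest mean. We ask what replaces "one-armed", what replaces $\log K$, and whether an optimal strategy can still be parameter free.

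**Known gap.** We prove that the optimal exponent is of order $T\Delta^2/d^2$ on every convex body, as soon as $T\Delta^2\gtrsim d^3\log(ed)$. Discretising the arms would suggest that $\log K$ becomes $d\log(1/\Delta)$. In fact no dependence on the resolution remains.

**Unknown gap.** We prove that the dyadic values of $\Delta$ compete for the budget. Every strategy implicitly gives each of them a share, and its exponent at that gap is multiplied by that share. Conversely, every allocation of shares can be realised. If the gap may lie in any of $L$ dyadic intervals, the price is therefore a factor of order exactly $L$.

**Concave optimisation.** Our upper bound controls the whole tail of the simple regret. Carpentier, Rouyer, Tsybakov and Akhavan (2026) recently obtained the rate $1/\sqrt T$ for $d=1$, with the high probability bound $\sqrt{\log(1/\delta)/T}\,(\log\log(1/\delta))^2$. To our knowledge, all earlier bounds for $d\ge2$ carry logarithms of $T$. We obtain, in every dimension, a bound of order
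$$d\sqrt{\frac{d\log(ed)+\log(1/\delta)}{T}},$$
and show that its coefficient of $\log(1/\delta)$ is optimal.

**Organisation of the paper.** Section 2 gives the setting, Section 3 the bounds, Section 4 the algorithm and Section 5 a discussion. Appendix A reviews earlier work and credits the ideas we borrow, and Appendix B lists open questions. The proofs are in Appendices C to E.

## 2. Setting

**Problem formulation.** The set of arms is a known convex body $\mathcal X\subset\mathbb R^d$, that is, a compact convex set with non-empty interior. A problem $\nu$ has a concave mean function $\mu:\mathcal X\to[0,1]$. In round $t\le T$ the learner pulls $X_t\in\mathcal X$ and observes $\mu(X_t)+\xi_t$. Given $X_t$ and the past, the noise satisfies $\mathbb E e^{s\xi_t}\le e^{s^2/2}$ for all $s\in\mathbb R$. No smoothness is assumed.

For a known threshold $\tau\in[0,1]$, let
$$\mu^*=\sup_{\mathcal X}\mu,\qquad \Delta=|\mu^*-\tau|.$$
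We say that $\Delta$ has *level* $j\ge1$ if $2^{-j}<\Delta\le2^{1-j}$. An *allocation* is a sequence $(p_j)_{j\ge1}$ of non-negative numbers with $\sum_jp_j\le1$.

**Strategy and probability of error.** A strategy $\pi$ may be randomised and may depend on $T$. It outputs either an arm $\hat x$ or the symbol $\emptyset$. It errs if it outputs an arm with $\mu(\hat x)\le\tau$, or outputs $\emptyset$ although $\mu^*>\tau$. We write $e_T^{\nu,\pi}$ for the probability of error. The minimax probability of error at gap $\Delta$ is
$$e_T^*(\Delta)=\inf_\pi\ \sup_{\nu\text{ with gap }\Delta}e_T^{\nu,\pi}.$$

**Simple regret.** For a strategy that always outputs an arm, the simple regret is the random variable $r_T=\mu^*-\mu(\hat x)$. If $\mu^*>\tau$, such a strategy errs exactly when $r_T\ge\Delta$.

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. The symbols $\asymp$ and $\gtrsim$ hide only such constants.

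## 3. Minimax rates

### 3.1 The attainable probabilities of error

We start with the lower bound, which is proved in Appendix C.

**Theorem 1.** *Let $\tau=1/2$. For every $\mathcal X$, every $T$ and every strategy $\pi$, there is an allocation $(p_j)$ with the following property. For every $0<\Delta\le1/(4d^3)$, of level $j$, there is a problem $\nu$ with standard Gaussian noise and $\mu^*=\tau+\Delta$ such that*
$$e_T^{\nu,\pi}\ge\frac14\exp\Big(-C\,\frac{p_jT\Delta^2}{d^2}\Big).$$

The next theorem shows that every allocation can be realised. The algorithm `MSC` is described in Section 4, and the proof is in Appendix E.

**Theorem 2.** *Let $(p_j)$ be an allocation.*

*(a) On every problem, and simultaneously for all $j$ with $p_jT4^{-j}\ge Cd^3\log(ed)$, the algorithm `MSC` satisfies*
$$\mathbb P(r_T\ge2^{-j})\le\exp\Big(-c\,\frac{p_jT4^{-j}}{d^2}\Big).$$

*(b) There is a single strategy $\pi$ such that, on every problem whose gap $\Delta$ has level $j$ and satisfies $p_jT\Delta^2\ge Cd^3\log(ed)$,*
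$$e_T^{\nu,\pi}\le\exp\Big(-c\,\frac{p_jT\Delta^2}{d^2}\Big).$$

In Sections 3.2 and 3.3 we take $\tau=1/2$ and consider only gaps at most $1/(4d^3)$.

### 3.2 Known gap

Use $p_j\le1$ in Theorem 1, and put all the weight on one level in Theorem 2.

**Corollary 3.** *If $T\Delta^2\ge Cd^3\log(ed)$, then*
$$-\log e_T^*(\Delta)\asymp\frac{T\Delta^2}{d^2}.$$

The shape of $\mathcal X$ plays no role in this rate.

### 3.3 Unknown gap

Consider the levels $j$ with $2^{1-j}\le1/(4d^3)$. Call a non-negative sequence $(\phi_j)$ *attainable* if there are strategies $(\pi_T)$ such that, for each of these levels,
$$\liminf_{T\to\infty}-\frac1T\log\sup_{\nu\text{ of level }j}e_T^{\nu,\pi_T}\ \ge\ \phi_j\frac{4^{-j}}{d^2}.$$

**Corollary 4.** *The sequence $(\phi_j)$ is attainable if $\sum_j\phi_j\le c$, and only if $\sum_j\phi_j\le C$.*

*Proof.* Sufficiency is Theorem 2(b). For necessity, let $(p_j(T))$ be the allocation that Theorem 1 associates with $\pi_T$. Then $\phi_j\le C\liminf_Tp_j(T)$, and Fatou's lemma concludes. ∎

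In particular, the optimal exponent cannot be reached at all levels at once, even up to a factor depending on $d$. The allocation $p_j=1/(2j^2)$ gives a parameter free strategy with exponent of order $T\Delta^2/(d^2\log^2(2/\Delta))$. Corollary 4 shows that $\log^2$ cannot be replaced by $\log$.

### 3.4 Concave optimisation

**Corollary 5.** *(a) For $\varepsilon,\delta\in(0,1)$, a budget*
$$T\ge C\,\frac{d^2}{\varepsilon^2}\Big(d\log(ed)+\log\frac1\delta\Big)$$
*suffices to guarantee $\mathbb P(r_T\ge\varepsilon)\le\delta$. If $\varepsilon\le1/(4d^3)$ and $\delta\le1/8$, then $T\ge c\,d^2\varepsilon^{-2}\log(1/\delta)$ is necessary.*

*(b) There is a strategy with $\mathbb E r_T\le C\sqrt{d^3\log(ed)/T}$ on every problem.*

*Proof.* For (a), apply Theorem 2(a) with all the weight on the level of $\varepsilon$, and Theorem 1 with $\Delta=\varepsilon$.

For (b), let $k\ge1$ be the largest integer with $T4^{-k}\ge2Cd^3\log(ed)$, where $C$ is the constant of Theorem 2. If there is none, the claim follows from $r_T\le1$. Otherwise take $p_j=2^{j-k-1}$ for $j\le k$, and $p_j=0$ for $j>k$. Theorem 2(a) gives $\mathbb P(r_T\ge2^{-j})\le\exp(-c2^{k-j})$ for all $j\le k$. Hence
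$$\mathbb Er_T\le2^{-k}+\sum_{j\le k}2^{1-j}e^{-c2^{k-j}}\le C2^{-k},$$
and the maximality of $k$ concludes. ∎

The two bounds in (a) match for all $\delta\le\min\{1/8,(ed)^{-d}\}$, uniformly in $\varepsilon\le1/(4d^3)$. For large $T$, Theorem 1 with $\Delta=d/\sqrt T$ gives a worst-case expected regret of at least $cd/\sqrt T$. So the dependence on $T$ in (b) is exact.

## 4. An optimal algorithm in the problem dependent regime

From now on we work with the loss $f=1-\mu$, and replace each observation by one minus itself. Let $\mathcal F$ be the set of convex functions $\mathcal X\to[0,1]$, and write $f_*=\inf f$. An arm is *$\rho$-optimal* if its loss is at most $f_*+\rho$. For a probability measure $w$, the norm of $L^2(w)$ is $\|\cdot\|_w$.

### 4.1 A design for convex functions

The main ingredient is a sampling distribution attached to a reference function $g$. Any convex $f$ close to $g$ under this distribution has a minimum not far below that of $g$. It also has a near-minimiser in a short list that depends only on $g$.

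**Proposition 6.** *Let $g\in\mathcal F$, $\varepsilon>0$ and $0<\rho\le\min(1,\varepsilon)$. There are a probability measure $w$ on the interior of $\mathcal X$ and a non-empty set $N\subset\mathcal X$ with*
$$|N|\le M(\varepsilon,\rho):=(24000\,d^2\varepsilon/\rho)^d$$
*such that every $f\in\mathcal F$ with $\|f-g\|_w\le\varepsilon/(40d)$ satisfies*
$$f_*\ge g_*-6\varepsilon\qquad\text{and}\qquad\min_Nf\le f_*+\rho .$$

The proof, in Appendix D, builds $w$ from the ground state of a Schrödinger operator whose potential is a multiple of $g$.

### 4.2 The `Refine` algorithm

Fix $0<\rho\le\varepsilon\le1$ and a finite set $Y\subset\mathcal X$, and put $\gamma=2^{-21}\varepsilon^2/d^2$. The algorithm maintains a positive probability vector $q$ on $Y$. A *move* $a=(x,\omega,m,z,N)$ consists of:

- an arm $x$ to pull;
- vectors $\omega\in(0,\infty)^Y$ and $m\in[0,1]^Y$;
- a recommended arm $z$;
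- a non-empty list $N\subset\mathcal X$ with $|N|\le M(\varepsilon,\rho)$.

After observing $Z$ at $x$, the algorithm replaces $q$ by
$$q'(y)\propto\omega_y\exp\big(-(Z-m_y)^2/8\big).\tag{1}$$
Write $\delta_{yy'}=m_{y'}-m_y$. Since the noise is sub-Gaussian, $\mathbb E[q(y)/q'(y)]$ is at most
$$R_q(a;f,y)=q(y)\sum_{y'\in Y}\frac{\omega_{y'}}{\omega_y}\exp\Big(\frac{\delta_{yy'}(f(x)-m_y)}4-\frac{3\delta_{yy'}^2}{32}\Big).$$
The pair $(z,N)$ is scored against a benchmark $b\in\mathbb R$ by
$$\ell(z,N;f,b)=\frac12\Big[\frac{f(z)-b}{13\varepsilon}+\min\Big\{15,\frac{\min_Nf-b}{\rho}\Big\}\Big].$$
This score is concave in $(f,b)$ and decreasing in $b$.

**Lemma 7.** *For each positive $q$ there is a finitely supported distribution $\sigma_q$ on moves such that, for all $f\in\mathcal F$ and $y\in Y$,*
$$\mathbb E_{a\sim\sigma_q}\big[R_q(a;f,y)+\gamma\,\ell(z,N;f,f(y))\big]\le1+2\gamma .$$
*The map $q\mapsto\sigma_q$ can be chosen measurable, with countable range.*

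> **Algorithm 1: `Refine`$(q_1,\varepsilon,\rho,n)$**
>
> 1. Let $Y$ be the support of $q_1$.
> 2. For $t=1,\dots,n$, draw a move from $\sigma_{q_t}$, pull its arm $x$, and obtain $q_{t+1}$ from (1).
> 3. Let $\bar\sigma=\frac1n\sum_t\sigma_{q_t}$. Return the arm $\bar x=\mathbb E_{\bar\sigma}[z]$ and the distribution $q^+=\mathbb E_{\bar\sigma}[\mathrm{Unif}(N)]$.

### 4.3 The `MSC` algorithm

The Multi-Scale Concave algorithm runs `Refine` from coarse to fine accuracy, then compares the resulting arms in reverse order. It first smooths the allocation:
$$\tilde p_j=\frac13\sum_ip_i2^{-|i-j|},\qquad A_j=\frac{\tilde p_jT4^{-j}}{d^2}.$$
Let $J$ be the largest $j\ge1$ with $A_j\ge C_0d\log(ed)$, where $C_0$ is a large universal constant. If there is no such $j$, the algorithm returns any arm. For $j\le J$, set
$$n_j=\lfloor\tilde p_jT/3\rfloor,\qquad\varepsilon_j=2^{-j-7},\qquad\rho_j=16^{\,j-J}\varepsilon_J .$$

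> **Algorithm 2: `MSC`**
>
> 1. Let $q^{(1)}$ be uniform on the list of Proposition 6 for $g=0$, $\varepsilon=40d$, $\rho=\rho_1$.
> 2. For $j=1,\dots,J$, let $(x_j,q^{(j+1)})=$ `Refine`$(q^{(j)},\varepsilon_j,\rho_j,n_j)$.
> 3. Set $\hat x=x_J$. For $j=J,\dots,1$, pull $\hat x$ and $x_j$ each $n_j$ times. Replace $\hat x$ by $x_j$ if the empirical loss of $x_j$ is smaller by more than $\varepsilon_j$.
> 4. Return $\hat x$.

Since $\sum_j\tilde p_j\le1$, it uses at most $3\sum_jn_j\le T$ pulls.

## 5. Discussion

### 5.1 The algorithm `MSC`

Two features of Proposition 6 keep logarithms out of the bounds. The radius $\varepsilon/(40d)$ does not depend on how steep $g$ is. The size of the list depends on the accuracies only through the ratio $\varepsilon/\rho$. Stage $j$ therefore pays an entropy of order $d\log(ed)+d(J-j)$, while its exponent grows at least like $2^{J-j}$ as $j$ decreases.

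The algorithm is defined through a minimax theorem. We make no claim of computational efficiency, and we have not optimised the constants.

### 5.2 Problem classes and optimality

Corollary 4 does not conflict with the parameter free result of Cheshire et al. (2021). Their guarantee requires every arm to be $\Delta_{\min}$ away from the threshold, whereas ours concerns only the best arm. Our hard problems perturb a paraboloid that touches the threshold. A perturbation with gap $\Delta$ is mainly visible at distance about $\sqrt\Delta$ from the summit, so different levels need different arms.

### 5.3 Comparison of rates between settings

| Setting | Knowledge of the gap | Order of the exponent | Valid once the exponent is $\gtrsim$ |
|---|---|---|---|
| $K$ arms on a line, all classified (Cheshire et al., 2021) | none | $T\Delta_{\min}^2$ | $\log K$ |
| Convex body | known | $T\Delta^2/d^2$ | $d\log(ed)$ |
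| Convex body | one of $L$ levels | $T\Delta^2/(Ld^2)$ | $d\log(ed)$ |
| Convex body | none | $p_jT\Delta^2/d^2$, with $\sum_jp_j\le1$ | $d\log(ed)$ |

In the third row, $1/L$ is the best factor that can hold at all $L$ levels at once.

## A. Related work

**Concave constraint.** Cheshire et al. (2020) introduced the concave *TBP* in the problem independent regime. Both that paper and Cheshire et al. (2021) classify every arm on a line.

**Zeroth-order optimisation.** Shamir (2013) proved a lower bound of order $d/\sqrt T$ on the simple regret. For stochastic losses, the rate $d^{3/2}/\sqrt T$ is reached up to logarithms by Fokkema et al. (2024) on suitable bodies, and by He and Zhang (2026) on all bodies. The preprint arXiv:2612.49284 lowers the power of $d$ in the sample complexity to $2+1/\sqrt2$, with logarithmic factors in the accuracy and the confidence. At constant confidence, its power of $d$ is better than ours.

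For cumulative regret, Rajaraman and Han (2026) proved a lower bound of order $d^{4/3}\sqrt T$. Bakhtiari et al. (2026) proved an adversarial upper bound $\tilde O(d^{3/2}\sqrt T)$. That bound corresponds to an exploration cost of $d^2$ up to logarithms, so we do not claim this power of $d$ by itself as new. Our contribution is the matching description of the whole tail, with no logarithmic loss.

**Borrowed ideas.**

- Exploratory distributions for convex functions, and their mixing across scales, come from Bubeck and Eldan (2018) and Lattimore (2020).
- Lemma 7 is an instance of exploration by optimisation (Lattimore and György, 2021), in a high probability form close to that of Foster et al. (2022).
- Using a finer relative resolution in the cheap, coarse stages is a device also used by Carpentier et al. (2026). Our final comparisons are in the spirit of Lepski's method.
- Bakhtiari et al. (2025) used the convex envelope of a paraboloid and one point to bound the information ratio from below. Our lower bound modifies it so that it is also hidden near the summit.

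## B. Potential further work

We do not determine the best dependence on $d$ in the budget condition of Theorem 2. It is also open whether a polynomial time algorithm can attain that theorem. Finally, Theorem 1 concerns gaps up to $1/(4d^3)$, and for larger gaps the exponent may depend on the shape of $\mathcal X$.

## C. Proof of the lower bound

We prove Theorem 1 by perturbing one reference problem at every scale.

**Step 1: The perturbations.** Fix a unit vector $v$. Write $x_1=v\cdot x$ and $x_\perp=x-x_1v$, and let $y=\sqrt d\,v$. On $\mathbb R^d$ define
$$F_v(x)=|x|^2-\big(\sqrt{d+1}-|x-y|\big)_+^2,\qquad G_v(x)=|x_\perp|^2-(|x_\perp|-1)_+^2-\frac{x_1}{\sqrt d},$$
and $f_v=\max(F_v,G_v)$.

The function $F_v$ is the supremum of the affine functions $2z\cdot x-|z|^2$ over $|z-y|\ge\sqrt{d+1}$. The function $G_v$ is a Huber function of $x_\perp$ plus a linear function. So $f_v$ is convex.

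We have $f_v(y)=-1$, and we claim that $F_v\ge-1$. This is immediate for $|x|\ge\sqrt d$. For $|x|\le\sqrt d$, put $s=\sqrt{d+1}-\sqrt d$. Then
$$F_v(x)\ge|x|^2-(s+|x|)^2\ge-s^2-2s\sqrt d=-1.$$
Therefore
$$\min f_v=-1,\qquad-\frac{v\cdot x}{\sqrt d}\le f_v(x)\le|x|^2+\frac1{4d}.\tag{2}$$

**Step 2: Each perturbation is visible at one scale only.** Let $v$ be uniform on the sphere, and put $\eta(s)=\min(s,1/s)$ with $\eta(0)=0$. We claim that
$$\mathbb E_v\big(f_v(x)-|x|^2\big)^2\le Cd^{-2}\,\eta(|x|^2).\tag{3}$$
Since $f_v(0)=0$, assume $x\ne0$. Put $U=\sqrt d\,x_1/|x|$, whose even moments are at most those of a standard Gaussian.

If $|x|\le1$, then $G_v\le f_v\le\max(|x|^2,G_v)$ gives
$$\big|f_v(x)-|x|^2\big|\le x_1^2+|x_1|/\sqrt d\le|x|\,(U^2+|U|)/d .$$

Now let $|x|\ge1$. The difference $G_v(x)-|x|^2=-x_1/\sqrt d-x_1^2-(|x_\perp|-1)_+^2$ is at most $1/(4d)$. It can be positive only if $|x_1|<1$ and $|x_\perp|<3/2$, hence only if $|x|<2$. In the other direction,
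$$|x|^2-F_v(x)\le\frac{(d+1-|x-y|^2)_+^2}{d}=\frac{(1+2|x|U-|x|^2)_+^2}{d}.$$
This is at most $(1+U^2)^2/d$, and it vanishes when $|x|>1+2|U|$. Altogether,
$$\big|f_v(x)-|x|^2\big|\le\frac{(1+U^2)^2}{d}\,\mathbf 1\{|x|\le2+2|U|\}\le\frac{(1+U^2)^2(2+2|U|)}{d\,|x|}.$$
Squaring and averaging proves (3) in both cases.

**Step 3: The allocation.** The setting is invariant under affine maps. By John's theorem we may assume that $\mathcal X$ contains the centred ball of radius $1/(2d)$ and lies in the centred ball of radius $1/2$. Let $P_0$ be the law of the interaction when the mean is $\frac12-|x|^2$ and the noise is standard Gaussian. Define
$$p_j=\frac1{4T}\sum_{t\le T}\mathbb E_0\,\eta(2^j|X_t|^2).$$
This is an allocation, because $\sum_j\eta(2^js)\le4$ for every $s\ge0$.

**Step 4: Change of measure.** Let $\Delta\le1/(4d^3)$ have level $j$. Let $P_v$ be the law of the interaction under the mean
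$$\mu_v(x)=\tfrac12-\Delta f_v(x/\sqrt\Delta).$$
By (2), $\mu_v$ maps $\mathcal X$ into $[0,1]$. Its maximum $\frac12+\Delta$ is attained at $\sqrt{\Delta d}\,v\in\mathcal X$. The chain rule, (3) and $\eta(s/\Delta)\le2\eta(2^js)$ give
$$\mathbb E_v\,\mathrm{KL}(P_0,P_v)\le Cp_jT\Delta^2/d^2 .$$

Let $Q_0$ and $Q_1$ be the joint laws of a uniform $v$ and an interaction drawn from $P_0$ and $P_v$ respectively. The left side above equals $\mathrm{KL}(Q_0,Q_1)$. Let $E$ be the event that the output is $\emptyset$ or satisfies $v\cdot\hat x\le0$. By symmetry $Q_0(E)\ge1/2$. By data processing (Garivier et al., 2019),
$$\mathrm{KL}(Q_0,Q_1)\ge Q_0(E)\log\frac1{Q_1(E)}-\log2 .$$
Hence $Q_1(E)\ge\frac14\exp(-2Cp_jT\Delta^2/d^2)$. By (2), the strategy errs on $E$ under $\mu_v$. So some $v$ satisfies the claimed bound. ∎

## D. Proof of Proposition 6

We first treat smooth functions on all of $\mathbb R^d$. Let $\mathcal S$ be the set of convex functions of the form $Q+u$, where $Q$ is a positive definite quadratic form and $u$ is smooth with bounded derivatives of every order $\ge1$. This class is stable under invertible affine changes of variables.

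**Step 1: A normalised ground state.** We use the following classical fact. For $g\in\mathcal S$, the functional $\int(g\psi^2+2|\nabla\psi|^2)$ has a smooth, strictly positive minimiser on the unit sphere of $L^2$. It solves $-2\operatorname{tr}\nabla^2\psi+g\psi=\lambda\psi$ (Reed and Simon, 1978, Theorems XIII.47 and XIII.67, with elliptic regularity). It is log-concave because $g$ is convex (Brascamp and Lieb, 1976, Theorem 6.1).

**Lemma 8.** *Let $g\in\mathcal S$. After an invertible affine change of variables, there is a smooth convex $V$, with derivatives of polynomial growth, such that $e^{-V}$ is a probability density and, with $\mathbb E$ the expectation under it,*
$$\nabla V(0)=0,\qquad\mathbb E[\nabla V\nabla V^\top]=I,\qquad g=\lambda-\operatorname{tr}\nabla^2V+\tfrac12|\nabla V|^2\tag{4}$$
*for some constant $\lambda$.*

*Proof.* For a positive definite matrix $\Sigma$ with eigenvalues $s_i$, let
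$$\Lambda(\Sigma)=\inf_{\|\psi\|_2=1}\int\big(g\psi^2+2\nabla\psi^\top\Sigma\nabla\psi\big).$$
This function is finite and concave, hence continuous. We have $g\ge a|x|^2-b$ for some $a>0$ and $b$. The uncertainty inequality then gives $\Lambda(\Sigma)\ge\sum_i\sqrt{2as_i}-b$. So $\Lambda(\Sigma)-\frac12\log\det\Sigma$ tends to infinity when some $s_i$ tends to $0$ or $\infty$, and it has a minimiser $\Sigma_0$. After the substitution $x=\Sigma_0^{1/2}x'$, we may assume $\Sigma_0=I$.

Let $\psi$ be the ground state in these coordinates. The function
$$\Sigma\mapsto\int\big(g\psi^2+2\nabla\psi^\top\Sigma\nabla\psi\big)-\tfrac12\log\det\Sigma$$
dominates the previous one and agrees with it at $I$. It is therefore also minimal at $I$, and differentiating gives $4\int\nabla\psi\nabla\psi^\top=I$. Put $V=-2\log\psi$ and translate a minimiser of $V$ to the origin. This gives (4).

To check the growth condition, rescale the ball of radius $1/(1+|x|)$ around $x$ to unit size. The coefficient of the equation for $\psi$ then has all its derivatives bounded uniformly in $x$. Harnack's inequality and interior estimates (Gilbarg and Trudinger, 2001, Chapters 6 and 8) bound the derivatives of $\psi$ of order $k$ at $x$ by a multiple of $(1+|x|)^k\psi(x)$. ∎

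A log-concave density has exponential tails, so all the integrations by parts below are valid.

**Step 2: Identities.** Assume $\min g=0$. For a unit vector $v$, put $S=\partial_vV$, so that $\mathbb E\,\partial_vS=\mathbb ES^2=1$. Differentiating (4) gives $\partial_vg=-e^{V}\operatorname{div}(e^{-V}\nabla S)$. Hence, for smooth $h$ with derivatives of polynomial growth,
$$\mathbb E[h\,\partial_vg]=\mathbb E[\nabla h\cdot\nabla S].\tag{5}$$
Taking $h$ constant or linear gives $\mathbb E\nabla g=0$ and $\mathbb E[x\cdot\nabla g]=d$.

If $x_g$ minimises $g$, then $g(x)\le(x-x_g)\cdot\nabla g(x)$, so $\mathbb Eg\le d$. Averaging (4) gives $\lambda=\mathbb Eg+d/2$. Evaluating (4) at $0$ then gives $g(0)\le\lambda\le3d/2$.

We also need a bounded test function that detects the growth of $g$ in direction $v$. Set
$$h=\frac12+\frac{\arctan S}{\pi}\in[0,1],\qquad\Gamma=\mathbb E\frac{|\nabla S|^2}{1+S^2}.$$
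By Cauchy–Schwarz, $1=(\mathbb E\,\partial_vS)^2\le\Gamma\,\mathbb E(1+S^2)=2\Gamma$. Together with (5), this gives
$$\mathbb E[h\,\partial_vg]=\Gamma/\pi,\qquad\mathbb E(\partial_vh)^2\le\Gamma/\pi^2,\qquad\Gamma\ge1/2.\tag{6}$$

**Step 3: The design on $\mathbb R^d$.**

**Lemma 9.** *Let $g\in\mathcal S$ with $\min g=0$, and let $\theta\in(0,1]$. There are a probability measure $w_0$ and a set $N_0$ with $|N_0|\le(12000\,d^2/\theta)^d$ such that every $f\in\mathcal S$ with $\|f-g\|_{w_0}\le1/40$ satisfies*
$$\min f\ge-5d\qquad\text{and}\qquad\min_{N_0}f\le\min f+\theta d .$$

*Proof.* Work in the coordinates of Lemma 8, and let $P$ have density $e^{-V}$. By convexity $x\cdot\nabla V\ge0$, and $\mathbb E[x\cdot\nabla V]=d$. So $d^{-1}(x\cdot\nabla V)e^{-V}$ is the density of a probability measure $P'$. Let $w_0$ be the average of $P$, $P'$ and the point mass at $0$.

Put $D=f-g$ and $\kappa=1/20$. Each of $\|D\|_P$, $\|D\|_{P'}$ and $|D(0)|$ is at most $\sqrt3/40\le\kappa$.

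Let $\beta(x)=x\cdot\nabla f(x)-f(x)+f(0)$. By convexity, $\beta\ge0$ and
$$f(y)-f(0)\ge y\cdot\nabla f(x)-\beta(x)\qquad\text{for all }x,y.\tag{7}$$
Integration by parts gives $\mathbb E[x\cdot\nabla D]=d\,(\mathbb E_{P'}D-\mathbb ED)$. By Step 2,
$$\mathbb E\beta\le d+3d/2+(2d+2)\kappa\le3d .$$
Also $\mathbb E[y\cdot\nabla f]=\mathbb E[D\;y\cdot\nabla V]\ge-\kappa|y|$. Averaging (7) over $x$ therefore gives
$$f(y)-f(0)\ge-\kappa|y|-3d.\tag{8}$$

Next let $y\ne0$, and take the test function $h$ for $v=y/|y|$. By (6),
$$\mathbb E[h\,\partial_vf]=\frac\Gamma\pi+\mathbb E[D(hS-\partial_vh)]\ge\frac\Gamma\pi-\kappa\Big(1+\frac{\sqrt\Gamma}\pi\Big)\ge\Gamma\Big(\frac1\pi-2\kappa-\frac{\sqrt2\,\kappa}\pi\Big)\ge\frac1{12}.$$
Multiplying (7) by $h(x)\in[0,1]$ and averaging gives
$$\big(f(y)-f(0)\big)_+\ge|y|/12-3d.\tag{9}$$
By (9), a minimiser $y^*$ of $f$ has $|y^*|\le36d$. Then (8) gives $\min f\ge-\kappa-36\kappa d-3d\ge-5d$.

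For the second claim, consider the convex body $L=\{f\le\min f+14d\}$. By (9), it lies in the centred ball of radius $204d$. Since $\mathbb E[f-\min f]\le d+\kappa+5d\le7d$, we have $P(L)\ge1/2$.

The marginal of $P$ in any direction $v$ has density at most $\frac12\int|\partial_ve^{-V}|=\frac12\mathbb E|S|\le\frac12$. So $L$ has width at least $1$ in every direction. By John's theorem, $L$ contains an ellipsoid whose $d$-fold dilate contains $L$. Hence $L$ contains a ball of radius $1/(2d)$.

Contract this ball towards $y^*$ by the factor $\theta/14$. The result is a ball of radius $\theta/(28d)$ inside $L$, on which $f\le\min f+\theta d$. It suffices to take for $N_0$ a $\theta/(28d)$-net of the ball of radius $204d$. There is one with at most $(1+11424\,d^2/\theta)^d$ points. ∎

**Step 4: From $\mathbb R^d$ to $\mathcal X$.** Assume that $0$ is interior to $\mathcal X$, and let $\|\cdot\|_{\mathcal X}$ be the gauge of $\mathcal X$. Put
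$$s=\rho/8,\qquad\mathcal X'=(1-s)\mathcal X,\qquad W(x)=(\|x\|_{\mathcal X}-1+2s)/s .$$
Then $W\le0$ on $(1-2s)\mathcal X$, and $W>1$ outside $\mathcal X'$.

For $f\in\mathcal F$, let $\bar f=\max(f,W)$ on the interior of $\mathcal X$, and $\bar f=W$ outside $\mathcal X'$. These two open sets cover $\mathbb R^d$ and the definitions agree on their overlap, so $\bar f$ is convex. Being convex and at most $\max(1,W)$, it is Lipschitz with a constant independent of $f$.

Let $\Pi x=x$ on $\mathcal X'$, and $\Pi x=0$ elsewhere. For all $x$,
$$f(\Pi x)\le\bar f(x),\qquad|\bar f-\bar g|(x)\le|f-g|(\Pi x).\tag{10}$$

Put $f^\circ=\bar f*\varphi+\vartheta|x|^2\in\mathcal S$, where $\varphi$ is an even mollifier and $\vartheta>0$. By Jensen's inequality, $f^\circ\ge\bar f$. Choose $\varphi$ and $\vartheta$, independently of $f$, so that $f^\circ\le\bar f+s$ on $\mathcal X$. Since $\bar f((1-2s)x)\le f(x)+2s$ for $x\in\mathcal X$, we get
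$$f_*\le\min f^\circ\le f_*+3s.\tag{11}$$

Apply Lemma 9 to $(d/\varepsilon)(g^\circ-\min g^\circ)$ with $\theta=\rho/(2\varepsilon)$. Let $w$ be the image of $w_0*\varphi$ under $\Pi$, and let $N=\Pi N_0$. Jensen's inequality and (10) give $\|f^\circ-g^\circ\|_{w_0}\le\|f-g\|_w$.

If the latter is at most $\varepsilon/(40d)$, the lemma applies to $(d/\varepsilon)(f^\circ-\min g^\circ)$. It gives
$$\min f^\circ\ge\min g^\circ-5\varepsilon,\qquad\min_{N_0}f^\circ\le\min f^\circ+\rho/2 .$$
With (10) and (11), this proves Proposition 6. ∎

## E. Proof of the upper bound

**Step 1: Controlling the score.**

**Lemma 10.** *Let $0<\rho\le\varepsilon\le1$ and $g\in\mathcal F$. There are an arm $z$, a list $N$ with $|N|\le M(\varepsilon,\rho)$, and a probability measure $w$ such that, for all $f\in\mathcal F$ and $b\ge f_*$,*
$$\ell(z,N;f,b)\le1+\frac{\|f-g\|_w^2}{32\gamma}.$$

*Proof.* For $k\ge0$, let $w_k$ be the measure of Proposition 6 for $(g,2^k\varepsilon,\rho)$, and let $N$ be the list for $k=0$. Choose $z$ with $g(z)\le g_*+\varepsilon$. Let $w$ be the sum of a mass $1/2$ at $z$ and $\sum_{k\ge0}2^{-k-2}w_k$. Put $u=\|f-g\|_w^2$ and $\alpha=\varepsilon^2/(6400d^2)$.

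Let $k\ge0$ be the least integer with $u<2^k\alpha$, so that $2^k\le1+2u/\alpha$. Then
$$\|f-g\|_{w_k}^2\le2^{k+2}u<\big(2^k\varepsilon/(40d)\big)^2,$$
and so $g_*-f_*\le6\varepsilon(1+2u/\alpha)$. Also $|f(z)-g(z)|\le\sqrt{2u}\le\varepsilon(1+u/\alpha)$. Adding these bounds,
$$f(z)-f_*\le13\varepsilon(1+u/\alpha).$$

If $u<\alpha$, then $k=0$, and the second term in the bracket defining $\ell$ is at most $1$. Otherwise that term is at most $15\le15u/\alpha$. In both cases $\ell\le1+8u/\alpha$, and $8/\alpha\le1/(32\gamma)$. ∎

**Step 2: Proof of Lemma 7.** Give $\mathcal F$ the topology of pointwise convergence. Then $\mathcal F\times Y$ is compact, and the payoff $R_q+\gamma\ell$ of each move is continuous on it.

We use the minimax theorem in the following form (Fan, 1953). For a bi-affine function on the product of a convex set and a compact convex set, continuous in the second variable, the infimum over the first and the maximum over the second commute. We apply it to finitely supported distributions on moves, against Radon probability measures on $\mathcal F\times Y$. It suffices to show that, against each such measure, the infimum of the mean payoff is at most $1+\gamma$.

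Fix such a measure. Let $\zeta$ be the law of $y$, and let $f_y\in\mathcal F$ be the pointwise conditional mean of $f$ given $y$. Suppose first that $\zeta$ is positive, and set
$$\omega_y=\sqrt{q(y)\zeta(y)},\qquad B=\sum_y\omega_y\le1,\qquad g=\sum_y\frac{\omega_y}Bf_y\in\mathcal F .$$
Take $z,N,w$ from Lemma 10 for this $g$. The mean of a bounded random vector lies in the convex hull of its values. So we may make $w$ finitely supported without changing the numbers $u_y=\|f_y-g\|_w^2\in[0,1]$.

The learner draws $x\sim w$ and uses $m_y=f_y(x)$. Put $I=\sum_y\omega_yu_y/B\le1$. By Hoeffding's lemma,
$$\mathbb E\big[e^{\delta(f(x)-m_y)/4}\,\big|\,y,x\big]\le e^{\delta^2/128}\qquad\text{for all }\delta\in\mathbb R.$$
Since $\zeta(y)q(y)/\omega_y=\omega_y$, it follows that
$$\mathbb ER_q\le\mathbb E_x\sum_{y,y'}\omega_y\omega_{y'}e^{-\delta_{yy'}^2/16}\le\mathbb E_x\sum_{y,y'}\omega_y\omega_{y'}\Big(1-\frac{\delta_{yy'}^2}{32}\Big)=B^2\Big(1-\frac I{16}\Big).$$

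For the score, note that $\zeta(y)\le2\omega_y+\big(\sqrt{\zeta(y)}-\sqrt{q(y)}\big)^2$, and that these squares sum to $2(1-B)$. By concavity of $\ell$ and Lemma 10,
$$\gamma\,\mathbb E\ell\le\gamma+\frac1{32}\sum_y\zeta(y)u_y\le\gamma+\frac{BI+1-B}{16}.$$
The mean payoff is thus at most
$$\gamma+B^2+(1-B)(1+BI)/16\le1+\gamma .$$

If $\zeta(y)=0$ for some $y$, choose those $f_y$ arbitrarily in $\mathcal F$ and keep the same $B$, $g$ and $w$. In the move, replace the zero entries of $\omega$ by positive numbers tending to $0$. The same bound holds in the limit.

Hence some finitely supported $\sigma_q$ has payoff at most $1+3\gamma/2$ against every $(f,y)$. As $R_q$ is proportional to $q(y)$, the same distribution has payoff at most $1+2\gamma$ in a neighbourhood of $q$. Countably many such neighbourhoods cover the open simplex, which gives the measurable choice. ∎

**Step 3: One call of `Refine`.**

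**Lemma 11.** *Let $G$ be the set of $\rho$-optimal arms, and suppose $q_1(G)>0$. With probability at least $1-e^{-\gamma n}/q_1(G)$, both of the following hold:*

- *the arm $\bar x$ is $104\varepsilon$-optimal;*
- *$q^+$ gives mass at least $1/(2M(\varepsilon,\rho))$ to the $16\rho$-optimal arms.*

*Proof.* Let $\ell_t=\mathbb E_{\sigma_{q_t}}\ell(z,N;f,f_*+\rho)$, which is determined before round $t$. For $y\in G\cap Y$, Lemma 7 and the monotonicity of $\ell$ in $b$ give
$$\mathbb E\big[q_t(y)/q_{t+1}(y)\,\big|\,\text{past}\big]\le1+\gamma(2-\ell_t)\le e^{\gamma(2-\ell_t)}.$$
By induction,
$$\mathbb E\Big[\frac{q_1(y)}{q_{n+1}(y)}\,e^{\gamma\sum_t(\ell_t-2)}\Big]\le1 .$$
Multiply by $q_1(y)$ and sum over $G\cap Y$. By Cauchy–Schwarz, $\sum_{y\in G\cap Y}q_1(y)^2/q_{n+1}(y)\ge q_1(G)^2$. Hence $\mathbb E\,e^{\gamma\sum_t(\ell_t-2)}\le1/q_1(G)$.

By Markov's inequality, $\sum_t\ell_t\le3n$ with the stated probability. On this event,
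$$\mathbb E_{\bar\sigma}\Big[\frac{f(z)-f_*}{13\varepsilon}+\min\Big\{16,\frac{\min_Nf-f_*}\rho\Big\}\Big]\le8 .$$
Both terms are non-negative. The first claim follows from convexity of $f$. By Markov's inequality again, $N$ contains a $16\rho$-optimal arm with $\bar\sigma$-probability at least $1/2$, which gives the second. ∎

**Step 4: Proof of Theorem 2(a).** The smoothed allocation satisfies $\tilde p_j\ge p_j/3$ and $\tilde p_{j+1}\le2\tilde p_j$. So $A_j\ge2A_{j+1}$, and for $j\le J$,
$$A_j\ge2^{J-j}C_0\,d\log(ed)\ge C_0\,d\big(\log(ed)+J-j\big).\tag{12}$$
Write $\gamma_j=2^{-21}\varepsilon_j^2/d^2$. For $C_0\ge3$ we have $n_j\ge\tilde p_jT/6$, so $\gamma_jn_j\ge c_1A_j$ with $c_1=2^{-38}$.

Say that stage $j$ *succeeds* if both conclusions of Lemma 11 hold for it. The initial list contains a $\rho_1$-optimal arm, because the hypothesis of Proposition 6 always holds when $\varepsilon=40d$. Moreover $\rho_{j+1}=16\rho_j$ and $\varepsilon_j/\rho_j=32^{J-j}$. So if all stages before $j$ succeed, $q^{(j)}$ gives the $\rho_j$-optimal arms a mass of at least
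$$\exp\big(-C_1d(\log(ed)+J-j)\big),$$
where $C_1$ is universal and does not depend on $C_0$. Take $C_0\ge2C_1/c_1$. By (12) and Lemma 11, stage $j$ then fails with conditional probability at most $e^{-c_1A_j/2}$.

Say that comparison $j$ is *accurate* if the empirical difference of losses is within $\varepsilon_j$ of the true one. It is inaccurate with probability at most $2e^{-n_j\varepsilon_j^2/4}\le2e^{-c_1A_j}$. An accurate comparison never increases $f(\hat x)$, and it leaves $f(\hat x)\le f(x_j)+2\varepsilon_j$.

Fix $j\le J$. Suppose that stages $1,\dots,j$ succeed and comparisons $j,\dots,1$ are accurate. Then $r_T\le106\varepsilon_j<2^{-j}$, whatever happened at finer levels. Therefore, for $C_0$ large enough,
$$\mathbb P(r_T\ge2^{-j})\le3\sum_{i\le j}e^{-c_12^{j-i}A_j/2}\le e^{-c_1A_j/4}.$$
Finally, $A_j\ge p_jT4^{-j}/(3d^2)$. So the hypothesis of the theorem, with $C=3C_0$, implies $j\le J$, and the claimed bound follows. ∎

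**Step 5: Proof of Theorem 2(b).** Run `MSC` with budget $\lfloor T/2\rfloor$ and the shifted allocation $p'_1=0$, $p'_{j+1}=p_j$. Pull its output $\hat x$ another $\lfloor T/2\rfloor$ times. Return $\hat x$ if its empirical mean reward exceeds $\tau$, and $\emptyset$ otherwise.

If $\mu^*=\tau-\Delta$, an error requires this empirical mean to exceed its expectation by $\Delta$. If $\mu^*=\tau+\Delta$, an error requires either a simple regret of at least $\Delta/2>2^{-j-1}$, or a downward deviation of at least $\Delta/2$. In both cases, part (a) gives
$$e_T^{\nu,\pi}\le\exp(-cp_jT\Delta^2/d^2)+\exp(-\lfloor T/2\rfloor\Delta^2/8).$$
Under the hypothesis $p_jT\Delta^2\ge Cd^3\log(ed)$, this has the claimed form after adjusting $c$ and $C$. ∎
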